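# THE IDEALIZED EXACT PENALTY FUNCTION OF A REGULAR ANALYTIC PROBLEM, FROM DERIVATIVES AT ONE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick's idealized penalty function has no spurious local minimizers, but it is discontinuous and requires the nearest feasible point. Carrying his approximations of it to higher order can create spurious minimizers. A different sequence $E_k$ is given here, each term being an explicit rational function of derivatives of the data at the current point. Suppose the problem is real analytic, with equality constraints whose gradients are independent on a nonempty compact feasible set. Then $E_k$ converges to the idealized function wherever the nearest feasible point is unique. On any given ball, for any positive penalty parameter and all large $k$, $E_k$ has a Lipschitz gradient and exactly the local minimizers of the constrained problem. No rank condition is needed at infeasible points, and no feasible point need be known.

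## 1. Introduction

In [1] McCormick studied the function obtained by adding, to the objective value at the nearest feasible point, $q$ times the squared distance to that point. For every $q>0$ its local minimizers are those of the constrained problem (see also Norkin [2]). He identified Fletcher's penalty function [3] as a first order approximation to it and derived one of second order. He expected the higher order to make spurious minimizers less likely. The underlying question is whether any smooth formula in the derivatives at the current point can have the same minimizers as the idealized function.

The exactness theorems known for such formulas impose a regularity or error bound condition throughout the region considered, or else work from a feasible or nearly feasible point [4]–[7]. They also ask for a large parameter. Estrin, Friedlander, Orban and Saunders [8] give a problem in one variable on which Fletcher's function has a spurious minimizer for every parameter value.

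This paper answers the question affirmatively for analytic problems whose feasible set is compact and regular. Section 2 shows that continuing McCormick's expansion does not work. Section 3 defines a single sequence of formulas, the same for all problems of given dimensions, which does work on any given ball once the order is high enough. Sections 4 to 6 contain the proof, and Section 7 treats inequalities. No bound on the required order is obtained.

The convergence statement extends a theorem of König [9] to systems of real equations in several variables. König's theorem finds the nearest zero of one analytic function of one variable from ratios of derivatives of its reciprocal (see also [10]). The main step here is to show that certain ratios of iterated Laplacians equal, up to a very small error, weighted averages over the feasible set. Averages of this kind go back to Shepard [11], and similar integrals serve as regularized distances in [12]. In those works the set must already be known.

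## 2. Continuing the Expansion

The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in R=\{x\in\mathbb R^n : h(x)=0\},\tag{1}$$

where $h$ has $p$ components. Let $d(x)$ be the distance from $x$ to $R$, and let $\Pr(x)$ be a nearest point, ties being broken by the value of $f$. The idealized function is

$$E(x)=f(\Pr(x))+q\,d(x)^2.\tag{2}$$

McCormick approximates (2) by expanding in powers of $h(x)$. When $n=p=1$ and $h'>0$, the expansion continues as follows. Put $y(t)=h^{-1}((1-t)h(x))$. Let $T_k(x)$ be the value at $t=1$ of the Taylor polynomial of degree $k$, about $t=0$, of $f(y(t))+q(y(t)-x)^2$. Then $T_2$ is McCormick's second order function. If $f=0$ it is also Fletcher's.

**Theorem 1.** Let $f=0$, $h(x)=2+\sinh x$ and $q>0$. The only local minimizer of $T_2$ is the feasible point. For each interval $J$ of positive length on which $\sinh x>-3/4$, there is $c>0$ such that, for all large $k$, $T_k$ has at least $ck$ local minimizers in $J$. These are infeasible and have values below the optimal value of (1).

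**Proof:** Here $T_2=q(h/h')^2$ and $(h/h')'=(1-2\sinh x)/\cosh^2x$. So $h/h'$ rises from $-1$ to $\sqrt5$ and then falls toward $1$. This gives the first assertion.

Put $w=\sinh x$. Then $T_k(x)$ is the coefficient of $t^k$ in

$$q\,[\operatorname{arsinh}(w-t(w+2))-x]^2/(1-t).$$

For $w>-3/4$, the singularities nearest to $0$ are $t_+=(w-i)/(w+2)$ and its conjugate, and $|t_+|<1$. Both are square root branch points, with nonzero coefficient because $x\ne\pm i\pi/2$. Darboux's method [13, Chapter VI] gives, uniformly for $x$ in a compact subinterval of $J$,

$$T_k(x)=k^{-3/2}|t_+|^{-k}\left[\operatorname{Re}\left(C(x)e^{-ik\arg t_+}\right)+o(1)\right],$$

where $C$ is continuous and never zero. Since $\arg t_+$ is strictly monotone in $x$, the number of sign changes of $T_k$ is at least proportional to $k$. Each interval between zeros on which $T_k<0$ contains a local minimizer. Q.E.D.

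A related effect is the appearance of extraneous fixed points in Schröder's iterations [14]. Theorem 1 shows that additional derivatives must be used in some other way.

## 3. A Penalty Function Formed from Iterated Laplacians

From here on the following is assumed.

**(A)** The functions $f$ and $h$ are real analytic on $\mathbb R^n$, the set $R$ is nonempty and compact, and $h'$ has rank $p$ at each point of $R$.

Regularize Fletcher's estimate of the squared distance, much as multiplier estimates are regularized in [5]:

$$\varphi=h^T\left(h'h'^T+|h|^2I\right)^{-1}h.\tag{3}$$

The matrix is positive definite everywhere. Hence $\varphi$ is analytic and is positive off $R$. Near $R$ it equals $d^2+O(d^3)$.

By Pizzetti's formula, the mean of an analytic function $G$ over a small sphere of radius $s$ about $x$ is

$$\sum_{j\ge0}c_js^{2j}\Delta^jG(x),\qquad c_j^{-1}=2^j\,j!\;n(n+2)\cdots(n+2j-2).$$

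Substitute $s=\gamma^{-1}\operatorname{artanh}(\gamma t)$, which is read as $s=t$ when $\gamma=0$. This is the classical device of continuing a series by mapping a disc onto a strip. The coefficient of $t^{2k}$ is then $D_kG(x)$, where

$$D_k=\sum_{j=1}^k c_j\,a_{kj}\,\gamma^{2(k-j)}\Delta^j\tag{4}$$

and $a_{kj}$ is the coefficient of $t^{2k}$ in $(\operatorname{artanh}t)^{2j}$. Take

$$\gamma=\sqrt{\log k}.$$

For $x\notin R$ and an analytic function $g$ of the variable $y$, define

$$\ell_x(g)=\frac{D_k(g\,\varphi^{-p/2})(x)}{D_k(\varphi^{-p/2})(x)}.\tag{5}$$

The new penalty function is

$$E_k(x)=\ell_x(f)+2q\,\ell_x(|y-x|^2)-q\,|\ell_x(y-x)|^2,\tag{6}$$

with $E_k=f$ on $R$. It is a rational function of the derivatives of $f$ and $h$ at $x$ up to order $2k+1$.

Two special cases explain the choice. For $k=1$, direct calculation gives $\ell_x(f)=f-f'h'^{+}h+O(d^2)$, where $h'^+$ is the generalized inverse. This is the leading part of Fletcher's function. For $n=p=1$ and $\gamma=0$, the map $x\mapsto\ell_x(y)$ is König's iteration for the function $h/\sqrt{h'^2+h^2}$.

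**Theorem 2.** Assume (A). Let $q>0$, and let $B$ be an open ball containing $R$. For all sufficiently large $k$:

(a) $E_k$ is defined on $B$, has a Lipschitz gradient there, and is analytic off $R$.

(b) The local minimizers of $E_k$ in $B$ are exactly the local minimizers of (1). Its global minimizers over $B$ are exactly the global minimizers of (1).

(c) The feasible stationary points of $E_k$ are the points satisfying the Lagrange conditions for (1). At every infeasible stationary point in $B$, $\Delta E_k<0$.

Moreover, $E_k(x)\to E(x)$ at every $x\in\mathbb R^n$ which has a unique nearest feasible point.

The proof is completed in Section 6.

## 4. Means over Spheres

Points far from $R$ and points near $R$ are handled by two families of functions $\varphi_z(u)$, each jointly analytic in $u\in\mathbb R^n$ and a parameter $z$.

In the *far family*, $z=x\notin R$ and $\varphi_z(u)=\varphi(x+u)$.

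In the *near family*, $z=(\sigma,\nu,\lambda)$, where $\sigma\in R$, $\nu$ is a unit normal at $\sigma$, and $\lambda$ is small. The parameter stands for the point $x=\sigma+\lambda\nu$, and

$$\varphi_z(u)=\lambda^{-2}\varphi(\sigma+\lambda(\nu+u)).$$

This is analytic through $\lambda=0$, where it equals $|P(\nu+u)|^2$. Here $P$ is the projection on the normal space at $\sigma$.

In both families the zero set $R_z$ of $\varphi_z$ is a submanifold which depends analytically on $z$ and misses the origin. Near it, $\varphi_z$ is the squared distance to $R_z$ up to terms of third order.

Fix a parameter $z_0$, with $\lambda=0$ in the near family. Let $d_0$ be the distance from the origin to $R_{z_0}$, and let $N$ be the set of points at which it is attained. Let $\Sigma$ be a small compact neighborhood of $N$ in $R_{z_0}$. Move it analytically to $\Sigma_z\subset R_z$ as follows. In the far family use translation. In the near family, $|u|$ has a nondegenerate minimum on $R_z$ at $-\nu$, with value $1$. The Morse lemma gives analytic coordinates $v$ on $R_z$ in which

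$$|u|=1+|v|^2,\tag{7}$$

and $\Sigma_z$ is taken to be a fixed small ball in $v$.

Let $g_z(u)$ be jointly analytic, and let $A(z,s)$ be the mean of $g_z\varphi_z^{-p/2}$ over the points $s\omega$ with $|\omega|=1$. Integrals over $R_z$ use the induced measure, which is counting measure if $p=n$.

**Theorem 3.** There is $c>0$, depending only on $n$ and $p$, with the following property. If $\Sigma$ is small enough, then

$$W(z,s)=A(z,s)-c\int_{\Sigma_z}\frac{g_z(y)}{|y|^{n-1}}\left[\frac1{|y|-s}+\frac1{|y|+s}\right]dy\tag{8}$$

extends holomorphically to a complex neighborhood of $\{z_0\}\times[-d_0,d_0]$. In the near family it extends to a neighborhood of $\{z_0\}\times\{|s|\le1\}$.

**Proof:** Both terms are analytic at real $s$ with $|s|<d_0$, and both are even. For the first assertion it is therefore enough to examine $s=d_0$.

*Coordinates.* Write points near $N$ as $u=y+\zeta$, with $y\in R_z$ and $\zeta$ normal to $R_z$ at $y$. A point of $N$ is itself a normal vector. So for $y$ near $N$ the normal component of $y/|y|$ is $\alpha e$, with $\alpha>0$ and $|e|=1$.

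On the normal space use the coordinate $\varepsilon=|y|-|y+\zeta|$, together with the $p-1$ components $w'$ of $\zeta$ orthogonal to $e$. Then $\varphi_z=\varepsilon^2/\alpha^2+|w'|^2+O(|\zeta|^3)$. The analytic Morse lemma with parameters, applied in $w'$, gives a coordinate $w=w'+O(|\zeta|^2)$ for which

$$\varphi_z=a^2+|w|^2,\qquad a=\varepsilon/\alpha+O(\varepsilon^2),$$

where $a$ is analytic and independent of $w$. The lemma can be carried out with positive square roots of matrices, so no global choice of frames is needed. The volume element is $J\,dy\,d\varepsilon\,dw$, where $J$ is analytic and equals $1/\alpha$ at $\zeta=0$.

For small $\delta>0$ and real $s$ near $d_0$, call the part of the sphere $|u|=s$ on which $y\in\Sigma_z$ and $|w|\le\delta$ the *cap*. On it $\varepsilon=|y|-s$, and the area element is $J\,dy\,dw$.

*The rest of the sphere.* Scale all spheres to radius one. Matching the coordinates $(y,w)$, with the $w$-spaces for different $z$ identified by analytic isometries, gives a map $\Psi_{z,s}$. It is defined near the cap for $(z_0,d_0)$ and carries that cap onto the cap for $(z,s)$. Extend it to the sphere by normalizing $\omega+\chi(\omega)(\Psi_{z,s}(\omega)-\omega)$, where $\chi$ is a smooth cutoff equal to one near the cap.

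For real $(z,s)$ near $(z_0,d_0)$ this is a diffeomorphism, and it depends holomorphically on $(z,s)$. It converts the integral over the complement of the cap into an integral over a fixed set, on whose closure $\varphi_{z_0}(d_0\omega)>0$. So this part of $A$ is holomorphic near $(z_0,d_0)$.

*The cap.* For $s$ less than the distance to $R_z$, the cap contributes $\int_{\Sigma_z}I(|y|-s)\,dy$, where

$$I(\varepsilon)=\int_{|w|\le\delta}\frac{G(\varepsilon,w)\,dw}{(a^2+|w|^2)^{p/2}},\qquad G=\frac{g_z\,J}{|S^{n-1}|\,(|y|-\varepsilon)^{n-1}}.$$

The dependence on $z$ and $y$ is suppressed. The claim is that $aI$ is jointly holomorphic near $\varepsilon=0$.

For $p=1$ there is no integral, and $aI=G$. For $p\ge2$, integrating $G$ over the directions of $w$ gives a series $\sum_jG_j\xi^{2j}$ in $\xi=|w|$. If $\delta$ is small, its coefficients are holomorphic in the remaining variables, with $|G_j|\le C(4\delta)^{-2j}$. Thus

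$$I=\int_0^\delta\Big(\sum_jG_j\xi^{2j}\Big)\,\xi^{p-2}(a^2+\xi^2)^{-p/2}\,d\xi.$$

Split the range at $\xi=2a$. Rescaling $\xi$ by $a$ shows that the first part is $a^{-1}$ times a holomorphic function. In the second part,

$$\xi^{p-2}(a^2+\xi^2)^{-p/2}=\xi^{-2}\sum_i\binom{-p/2}{i}(a/\xi)^{2i}.$$

Only even powers of $\xi$ occur, so termwise integration produces no logarithm. It gives

$$\sum_{i,j}\binom{-p/2}{i}G_j\,\frac{\delta^{2j-1}(a/\delta)^{2i}-2^{2j-2i-1}a^{2j-1}}{2j-2i-1}.$$

After multiplication by $a$ this converges uniformly for complex $|a|\le\delta/2$. The claim follows.

Letting $\varepsilon\downarrow0$ gives $aI\to G(0,0)\,C_p$, where $C_p=\int_{\mathbb R^{p-1}}(1+|w|^2)^{-p/2}dw$ and $C_1=1$. The factors $1/\alpha$ in $a$ and in $J$ cancel. Hence

$$I(\varepsilon)=\frac{c\,g_z(y)}{|y|^{n-1}\varepsilon}+I_1(\varepsilon),\qquad c=\frac{C_p}{|S^{n-1}|},$$

with $I_1$ holomorphic for $|\varepsilon|<\varepsilon_0$. Choose $\Sigma$ so that $|y|<d_0+\varepsilon_0/2$ on it. The integral of $I_1$ is then holomorphic near $(z_0,d_0)$. This proves the first assertion.

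*The near family.* Put $Q=I-P$ and $b=\nu\cdot\omega$, where the dot denotes the bilinear product. Whenever $\omega\cdot\omega=1$,

$$\varphi_{z_0}(s\omega)=1+2bs+(1-Q\omega\cdot Q\omega)s^2.\tag{9}$$

For real $\omega$ the last coefficient lies in $[b^2,1]$, so there is no zero with $|s|<1$. For small $\lambda$, the functions $\varphi_z$ and $g_z$ are holomorphic on any prescribed complex ball in $u$. (This is required of $g_z$ in the near family, and it holds for each $g_z$ used below.) Thus $A$ is holomorphic over the open disc. It remains to continue it past a point $s_0$ with $|s_0|=1$ and, by symmetry, $\operatorname{Im}s_0>0$.

Deform the real sphere inside the complex sphere to

$$\tilde\omega=\frac{\omega-i\theta(\nu-b\omega)}{\sqrt{1-\theta^2(1-b^2)}},$$

with $\theta>0$ small. By Cauchy's theorem this does not change $A$ for small $|s|$. Now $\operatorname{Im}(\nu\cdot\tilde\omega)\le0$, with equality only for $\omega=\pm\nu$. Also $Q\tilde\omega\cdot Q\tilde\omega$ is a nonnegative multiple of $(1+i\theta b)^2$. For $s=\rho s_0$ with $0<\rho\le1$, (9) gives

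$$s^{-1}\varphi_{z_0}(s\tilde\omega)=(s+s^{-1})+2\,\nu\cdot\tilde\omega+(-s\,Q\tilde\omega\cdot Q\tilde\omega).$$

For small $\theta$, each of the three terms has nonpositive imaginary part. A zero therefore requires $\omega=\pm\nu$. In that case $\varphi_{z_0}(s\tilde\omega)=(1\pm s)^2\ne0$.

By compactness, the deformed integral continues $A$ along the radius to a neighborhood of $(z_0,s_0)$. The integral in (8) is holomorphic at nonreal $s$. Q.E.D.

The exponent $p/2$ in (5) is what makes the singularities in (8) simple poles. The next theorem uses this to turn the local expression (5) into an average over the feasible set.

Write $a\lesssim b$ if $|a|\le k^{o(1)}b$, uniformly in the other variables. Call a sequence of functions of $z$ *negligible* if it and each of its derivatives is $O(k^{-j})$ for every $j$.

Scaling by $\lambda$ changes $\gamma$ to $\lambda\gamma$, and it multiplies the numerator and denominator of (5) by the same factor. Accordingly put $\Gamma=\gamma$ in the far family and $\Gamma=\lambda\gamma$ in the near family. Let $t(s)=\Gamma^{-1}\tanh(\Gamma s)$, with inverse $s(t)$. In both families, (5) is the coefficient of $t^{2k}$ in $A(z,s(t))$ divided by the same coefficient for $g_z=1$. In the near family denote this ratio by $\ell_z(g_z)$. It has a meaning at $\lambda=0$ as well.

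Define

$$K(r)=r^{1-n}\,t'(r)\,t(r)^{-2k-1},$$

$$\beta(r)=-\frac{K'(r)}{K(r)}=(2k+1)\frac{2\Gamma}{\sinh2\Gamma r}+2\Gamma\tanh\Gamma r+\frac{n-1}r.$$

For every constant $C$, $e^{C\gamma}=k^{o(1)}$. So for $r$ in a compact subset of $(0,\infty)$ and $0\le\lambda\le1$,

$$k\lesssim\beta,\qquad \partial_r^i\partial_\lambda^j\beta\lesssim k\quad(i,j\ge0).\tag{10}$$

Let $\langle\cdot\rangle$ denote the average with weight $K(r)$. In the far family it is taken over $y\in R$, with $r=|y-x|$. In the near family it is taken over $y\in\Sigma_z$, with $r=|y|$. If $r_0$ is the least value of $r$, then

$$\langle(r-r_0)^j\rangle\lesssim k^{-j}\qquad(j>0).\tag{11}$$

Indeed, the points within $k^{-2}$ of a nearest point have measure at least a constant times $k^{-2n}$, and $K\ge K(r_0)/2$ on them for large $k$. On the other hand, for each $\eta>0$, (10) gives $K(r)\le K(r_0)\exp(-k^{\eta/2})$ when $r-r_0\ge k^{\eta-1}$ and $k$ is large.

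Finally put $f_z(u)=[f(\sigma+\lambda(\nu+u))-f(\sigma)]/\lambda$, which is analytic through $\lambda=0$.

**Theorem 4.** Assume (A). There is $\lambda_0\in(0,1]$ such that the following hold for large $k$, the denominators of the ratios being positive.

(i) In the near family with $0\le\lambda\le\lambda_0$, the difference $\ell_z(g_z)-\langle g_z\rangle$ is negligible, locally in $z$, for $g_z=f_z,\ u_i,\ |u|^2$.

(ii) On $B_1=\{x\in\bar B:d(x)\ge\lambda_0\}$, the difference $\ell_x(g)-\langle g\rangle$ is negligible for $g=f,\ y_i,\ |y|^2$.

**Proof:** Fix $z_0$ as in Theorem 3. Let $\Omega$ be the disc $|s|\le d_0+\tau$ in the near family, and the part of this disc with $|\operatorname{Im}s|\le\tau$ in the far family. Take $\tau>0$ so small that $W$ is holomorphic near $\{z_0\}\times\Omega$, and so that $|y|\ge d_0+2\tau$ on $R_{z_0}\setminus\Sigma$.

The series $s(t)$ has nonnegative coefficients, and $|\operatorname{Im}s(t)|<\pi/(4\Gamma)$. In the far family $\Gamma\to\infty$. So in both families, for large $k$, $s(t)$ maps the disc $|t|\le t(d_0+\tau)$ into $\Omega$. The $\lambda$-derivatives of $s(t)$ are $\lesssim1$ on that disc. By Cauchy's formula, the coefficient of $t^{2k}$ in $W(z,s(t))$ and each of its $z$-derivatives is $\lesssim t(d_0+\tau)^{-2k}$.

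The function $1/(r-s(t))$ has just one pole in $|t|<1/\Gamma$, with principal part $t'(r)/(t(r)-t)$. Fix $T>d_0+\tau$ which exceeds by at least one all the values of $r$ on $\Sigma_z$. Since $|t'(s)|\le2$ in the strip, on the circle $|t|=t(T)$ one has

$$|r-s(t)|\ge\tfrac12\,(t(T)-t(r))\ge k^{-o(1)}.$$

The coefficient of $t^{2k}$ in $1/(r-s(t))$ is therefore $t'(r)t(r)^{-2k-1}$, with an error which, together with its derivatives, is $\lesssim t(T)^{-2k}$. The coefficient for $1/(r+s(t))$ is the same.

By (8), the coefficient of $t^{2k}$ in $A(z,s(t))$ is thus

$$2c\int_{\Sigma_z}g_z(y)\,K(|y|)\,dy,$$

up to an error which, with each derivative, is at most a power of $k$ times $t(d_0+\tau)^{-2k}$. In the far family, extending the integral to all of $R_z$ adds an error of the same kind.

For $z$ near $z_0$, a fixed positive measure of $\Sigma_z$ lies in $|y|\le d_0+\tau/2$. Hence $\int K\ge k^{-o(1)}\,t(d_0+\tau/2)^{-2k}$. Also

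$$\left[t(d_0+\tau/2)/t(d_0+\tau)\right]^{2k}\le\exp(-k^{1-o(1)}).$$

By (10), differentiating the integrals costs only powers of $k$ relative to $\int K$. So the denominator is positive, and the error in the ratio is negligible, on a neighborhood of $z_0$ which does not depend on $k$.

The set of parameters with $\lambda=0$ is compact. This gives $\lambda_0$ and (i). Compactness of $B_1$ then gives (ii). Q.E.D.

## 5. The Penalty Function Near the Feasible Set

Take $\lambda_0$ small enough that $\Pr(\sigma+\lambda\nu)=\sigma$ for $0\le\lambda\le2\lambda_0$.

**Theorem 5.** Assume (A). For large $k$ and $0\le\lambda\le\lambda_0$,

$$E_k(\sigma+\lambda\nu)=f(\sigma)+\lambda^2\,[\,q+e_k(\sigma,\nu,\lambda)\,],\tag{12}$$

where $e_k$ is smooth and tends to zero uniformly with each of its derivatives.

**Proof:** In the variable $u$, formula (6) reads

$$E_k=f(\sigma)+\lambda\,\ell_z(f_z)+q\lambda^2\left[2\ell_z(|u|^2)-|\ell_z(u)|^2\right].\tag{13}$$

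It will first be shown that $\ell_z(g_z)\to g_z(-\nu)$, with all derivatives, for each $g_z$ in Theorem 4(i). By that theorem it is enough to treat $\langle g_z\rangle$.

Use the coordinates (7), and put $G=g_z-g_z(-\nu)$. At fixed $v$, $G$ and all its $z$-derivatives are $O(|v|)$. The average has a weight $\mu$ equal to a smooth positive Jacobian times $K(1+|v|^2)/K(1)$. By (10), every $z$-derivative of $\log\mu$ is $\lesssim1+k|v|^2$. Averages are differentiated by the rule

$$\partial\langle G\rangle=\langle\partial G\rangle+\langle G\,\partial\log\mu\rangle-\langle G\rangle\langle\partial\log\mu\rangle.$$

Every derivative of $\langle G\rangle$ is therefore a sum of products of averages, and each product contains one factor $G$ or a derivative of $G$. By (11), $\langle|v|^j\rangle\lesssim k^{-j/2}$. So $\langle G\rangle$ and its derivatives are $\lesssim k^{-1/2}$, as required.

The bracket in (13) thus tends to $1$, and $\ell_z(f_z)$ tends to $0$, with all derivatives.

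It remains to show that $\ell_z(f_z)$ vanishes exactly at $\lambda=0$. There $\Gamma=0$, so its numerator is a multiple of

$$\Delta^k\left[\frac{\nabla f(\sigma)\cdot(\nu+u)}{|P(\nu+u)|^p}\right]_{u=0}.$$

The tangential part of $\nabla f(\sigma)$ gives a function which is odd in the tangential variables, so it contributes zero. The normal part gives a harmonic function, since the components of $\zeta/|\zeta|^p$ are harmonic in $\mathbb R^p\setminus\{0\}$. It also contributes zero.

Hence $\ell_z(f_z)/\lambda$ is a mean value of $\partial_\lambda\ell_z(f_z)$ over $[0,\lambda]$. It is smooth and tends to zero with all derivatives. Q.E.D.

The arguments for the near family used only $0\le\gamma\le\sqrt{\log k}$. Taking $\gamma=0$ gives a particularly simple extension of König's theorem. Under (A), for $0<d(x)\le\lambda_0$,

$$f(\Pr(x))=\lim_{k\to\infty}\frac{\Delta^k(f\varphi^{-p/2})(x)}{\Delta^k(\varphi^{-p/2})(x)}.$$

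The lower order terms in (4) are there to keep complex singularities from interfering at greater distances.

## 6. Movement of a Particle Far from the Feasible Set

At points with several nearest feasible points, $E$ can jump and $E_k$ can change rapidly. Convergence alone does not exclude spurious minimizers there. They are excluded by a minimum principle.

On $B_1$ put $U(x)=\int_RK(|y-x|)\,dy$ and

$$L=\Delta+2\,\nabla\log U\cdot\nabla.$$

This is the construction known as Doob's transform. It describes a diffusing particle which is drawn toward $R$.

**Theorem 6.** Assume (A), and let $q>0$. For all large $k$, $LE_k<0$ on $B_1$.

**Proof:** Put $m=\langle y\rangle$ and $V=\langle|y-m|^2\rangle$. By Theorem 4, $E_k$ differs negligibly from

$$\tilde E=\langle f\rangle+q\langle r^2\rangle+qV=\langle f+2q|y|^2\rangle-2q\,x\cdot m+q|x|^2-q|m|^2.\tag{14}$$

The coefficients of $L$ are $\lesssim k$. It is therefore enough to prove that $L\tilde E\to-\infty$ uniformly.

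Let $\Lambda=\Delta_xK/K=\beta^2-\beta'-(n-1)\beta/r$. For a function $g$ of $y$ alone, expanding $\Delta(U\langle g\rangle)$ gives

$$L\langle g\rangle=\langle g\Lambda\rangle-\langle g\rangle\langle\Lambda\rangle.$$

By (10), $\Lambda'\lesssim k^2$. So by (11) the standard deviation of $\Lambda$ is $\lesssim k$. If $g$ is Lipschitz on $R$, its standard deviation is $O(\sqrt V)$. Hence

$$L\langle g\rangle\lesssim k\sqrt V.\tag{15}$$

Next, $\nabla_x\log K=(\beta/r)(y-x)$. It follows that

$$\nabla\log U=\langle(\beta/r)(y-x)\rangle,\qquad \operatorname{div}m=\langle(\beta/r)\,(y-m)\cdot(y-x)\rangle,\tag{16}$$

and so $\operatorname{div}m+(m-x)\cdot\nabla\log U=\langle r\beta\rangle$.

Apply $L$ to (14), using $L(ab)=aLb+bLa+2\nabla a\cdot\nabla b$. With $\|m'\|$ the Frobenius norm of the Jacobian of $m$, the result is

$$L\tilde E=\Big[L\langle f+2q|y|^2\rangle-2q(x+m)\cdot Lm\Big]+2qn-4q\langle r\beta\rangle-2q\|m'\|^2.\tag{17}$$

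By (15) the bracket is $\lesssim k\sqrt V$. By (10), $\langle r\beta\rangle\ge k^{1-o(1)}$.

*Case (i).* Suppose $\sqrt V\le k^{-1/4}$. Then the bracket is $\lesssim k^{3/4}$, and the term $-4q\langle r\beta\rangle$ dominates it.

*Case (ii).* Suppose $\sqrt V>k^{-1/4}$. In the formula (16) for $\operatorname{div}m$, replace $\beta/r$ by its value at $r=d(x)$. By (10), (11) and the Cauchy–Schwarz inequality, the error is $\lesssim\sqrt V$. Since $\langle(y-m)\cdot(y-x)\rangle=V$, it follows that $\operatorname{div}m\ge k^{1-o(1)}V$. Therefore

$$\|m'\|^2\ge(\operatorname{div}m)^2/n\ge k^{2-o(1)}V^2\ge k^{5/4-o(1)}\sqrt V.$$

The last term of (17) now dominates the bracket.

In both cases $L\tilde E\le-k^{1-o(1)}$. Q.E.D.

Case (ii) explains the form of (6). The term $qV$ in (14) disappears in the limit wherever the nearest point is unique. Where nearest points compete, it supplies the negative term that is needed, however small $q$ is.

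**Proof of Theorem 2:** By Theorem 4 the denominator in (5) is positive on $\bar B\setminus R$, so $E_k$ is analytic there.

In (12), $f(\sigma)=f(\Pr(x))$ is a smooth function of $x$. The second term has gradient $O(\lambda)$ and, off $R$, a bounded Hessian. Its gradient is therefore Lipschitz: use the Hessian bound on segments which miss $R$, and the gradient bound on segments which meet $R$. This proves (a). It also shows that on $R$ the gradient of $E_k$ is the tangential part of $\nabla f$, which is the first assertion of (c).

For large $k$, (12) gives $\partial_\lambda E_k>0$ when $0<\lambda\le\lambda_0$. So every infeasible stationary point lies in $B_1$. At such a point $\Delta E_k=LE_k<0$. This completes (c) and shows that all local minimizers are feasible.

Near $R$, (12) gives $E_k(x)\ge f(\Pr(x))$, with equality exactly on $R$. Since $\Pr$ is continuous there, a feasible point is a local minimizer of $E_k$ if and only if it is a local minimizer of (1). On $B_1$, (14) gives $E_k\ge\min_Rf+q\lambda_0^2-o(1)$. Thus $E_k>\min_Rf$ at all infeasible points of $B$, and (b) follows.

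For $d(x)\le\lambda_0$, convergence follows from (12). If $d(x)>\lambda_0$ and the nearest point is unique, choose $B$ to contain $x$. By (11) the weight concentrates at $\Pr(x)$. Then $V\to0$, and (14) tends to $E(x)$. Q.E.D.

It follows that almost every particle moving under the force $-\nabla E_k$ finds the feasible set, however the constraints behave in between.

**Theorem 7.** Assume (A). Let $q>0$, and let $B_0$ be a bounded set. For all large $k$ and almost every starting point in $B_0$, the solution of $\dot x=-\nabla E_k(x)$ is bounded, and each of its limit points is feasible and satisfies the Lagrange conditions for (1).

**Proof:** By (11), (12), (14) and $0\le V\le\langle r^2\rangle$, uniformly on any fixed ball,

$$\min_Rf+q\,d^2-o(1)\le E_k\le\max_Rf+2q\,d^2+o(1).$$

Choose $B\supset B_0$ so large that, for large $k$, the values of $E_k$ on its boundary exceed those on $B_0$. Trajectories from $B_0$ then remain in $B$, and their limit points are stationary.

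Suppose one limit point is infeasible. Since $E_k$ is analytic near it, the trajectory converges to it by Łojasiewicz's theorem (see [15]). The Hessian there has a negative eigenvalue. So the trajectory eventually lies in a local center-stable manifold of dimension less than $n$. As in [16], countably many such manifolds account for all the infeasible stationary points. The flow is locally bi-Lipschitz, so these starting points form a null set. Q.E.D.

## 7. Inequality Constraints and the Limits of the Result

Suppose the problem also has analytic constraints $g_i(x)\ge0$, $i=1,\dots,M$. Assume that the feasible set is nonempty and compact, and that the gradients of the equality and active inequality constraints are independent at each feasible point. Replace each inequality by $g_i(x)-s_i^2=0$. The resulting problem satisfies (A), and its local and global minimizers are exactly the feasible points $(x,s)$ lying over those of the original problem. Theorem 2 therefore gives a penalty function in $n+M$ variables without spurious local minimizers on any given ball. The enumeration of $2^M$ index sets in [1] is not needed. The limit in this case is the idealized function of the problem with slacks.

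Analyticity cannot be replaced by infinite differentiability in the convergence statement. Two smooth constraints can agree near $x$ and have different nearest zeros.

The required order can be very large, and this is true of any formula which approximates $E$ from derivatives at one point. In one variable, multiply $h(y)$ by $1-2\tanh^{2k}(y-x)$. This changes no derivative of order below $2k$ at $x$. It multiplies $|h|$ by at most $3$ in the strip $|\operatorname{Im}y|<\pi/4$. Yet it creates feasible points at distance $\tfrac12\log k+O(1)$ from $x$. So, given only a bound in a strip, the order must grow exponentially with the distance to be determined. No claim is made that $E_k$ is economical to evaluate at such distances.
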